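# The Limit Shape of Hyper-Flow Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-Flow Diffusion (HFD) grows a cluster around a seed node of a hypergraph with submodular cut-costs. We ask what shape this cluster takes when the hypergraph has no community structure. For every connected periodic submodular hypergraph, we prove that the sweep sets converge to dilates of one explicit convex body, uniformly and at a polynomial rate in the seed mass. If the hyperedges are the translates of a single subset of $\mathbb Z^n$, this body is a linear image of the base polytope of the cut-cost. Undirected graphs produce only ellipsoids, whereas hypergraphs produce every rational polytope with the origin in its interior. On $\mathbb Z^n$ we also find the exact limiting approximation ratio of the best sweep cut. With a single hyperedge type the ratio is 1, for every cut-cost and hyperedge size, while clique expansion can lose a factor polynomial in the hyperedge size.

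## 1 Introduction

A hypergraph model of data consists of hyperedges and of cut-costs that price the ways of splitting them. Hyper-Flow Diffusion, introduced by Fountoulakis, Li and Yang [1], is a local clustering method that accepts any submodular cut-cost. It spreads mass from seed nodes at minimum cost, using on each hyperedge a multiple of a point of its base polytope. The dual solution assigns heights to the nodes. These heights rank the nodes, and their superlevel sets are the candidate clusters.

The experiments in [1] start from a single seed and show that the output depends strongly on the cut-cost. The theory in [1] does not describe this dependence. Its Cheeger-type bound has the same form for all cut-costs, and it needs a seed set that covers a substantial part of the target.

We ask: *which cluster does a cut-cost prefer when the data prefer none?* To isolate this effect, we run HFD from one seed on a hypergraph that looks the same everywhere, such as the one formed by all $3\times3$ patches of an image. Does the cluster have a limit shape as the mass grows, and is that shape a good cluster?

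For $3\times3$ patches, the limit is a square under the unit cut-cost and an octagon under the cardinality cut-cost. Each of these shapes asymptotically minimizes conductance for its own cut-cost. Diffusion on the clique expansion gives a disc, which minimizes neither.

Section 2 fixes notation and Section 3 defines the shape. Sections 4 and 5 state the two theorems, and Section 6 gives examples. Proofs are in the appendices.

### 1.1 Our main contributions

We prove a limit shape theorem for HFD on all connected periodic submodular hypergraphs (Theorem 1). It covers asymmetric cut-costs, locates every sweep set including the support, and gives the heights. In particular, HFD asymptotically ranks nodes by their distance from the seed in an explicit, possibly asymmetric, norm.

We then compare the best sweep cut with the best set whose volume is at most the seed mass (Theorem 2). The limit of the ratio is a mixed volume of two explicit convex bodies, normalized by their volumes, and we characterize when it equals 1. It always does for a single hyperedge type. Merging hyperedges reduces any translation-invariant hypergraph on $\mathbb Z^n$ to that case and changes its cut function only by a constant factor.

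Our exponent of convergence is small, and we do not expect it to be sharp.

### 1.2 Previous work

Work on local flow diffusion and hypergraph diffusion has concentrated on worst-case conductance bounds and on solvers [1–5]. We know of no earlier limit shape theorem for these hypergraph methods, or of a proof that their single-seed sweep cuts attain the isoperimetric constant of a lattice.

On a graph, HFD with $\sigma=0$ solves the obstacle problem of the divisible sandpile. Levine and Peres proved that on the nearest-neighbor grid this sandpile is a Euclidean ball up to bounded error [6], which is sharper than our bound in that case. Scaling limits are also known for multiple sources and for perturbed toppling rules [7, 8]. These proofs rest on linear potential theory and on a comparison principle.

HFD has neither. Take the food-web hyperedge of [1] on its own, with Lovász extension $(|x_1-x_2|+|x_3-x_4|)/2$, unit weight and $\sigma=1/4$. The source $(3/2,0,0,0)$ gives heights $(1,0,0,0)$. The larger source $(3/2,0,2,0)$ gives $(0,0,2,0)$, so adding mass removes a node from the support.

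We borrow several ideas from analysis. Formula (4) is the usual cell formula of discrete homogenization; see [9]. Energy convergence alone does not settle our problem, because the limit of a point source has infinite energy. The asymptotic isoperimetric constant in Theorem 2 is essentially known, from [10] for submodular perimeters and [11] for graphs. Solutions of continuum anisotropic equations with homothetic level sets appear in [12, 13]. Our upper bound on total flow adapts Talenti's symmetrization argument [14, 12], and deducing symmetry from equality in such an argument is in the spirit of [15]. The pointwise estimates use De Giorgi's iteration [16].

## 2 Preliminaries and Notations

**Submodular hypergraph.** Each hyperedge $e$ has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to[0,1]$, with maximum 1 and $w_e(\emptyset)=w_e(e)=0$. We write $w_e(S)$ for $w_e(S\cap e)$. The base polytope and the Lovász extension are
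$$B_e=\{\rho\in\mathbb R^e:\rho(S)\le w_e(S)\ \forall S,\ \rho(e)=0\},\qquad f_e(y)=\max_{\rho\in B_e}\rho^Ty=\int_{\mathbb R}w_e(\{y>t\})\,dt.$$
A point $\rho\in B_e$ attains the maximum exactly when $\rho(S)=w_e(S)$ for all superlevel sets $S$ of $y$ [17]. It is then also a maximizer for every nondecreasing function of $y$. We have $\|\rho\|_1\le2$ and $0\le f_e(y)\le\max_e y-\min_e y$.

**Volume, cut, conductance.** Put $d_v=\sum_{e\ni v}\vartheta_e$, $\operatorname{vol}(S)=\sum_{v\in S}d_v$ and $\operatorname{vol}(\partial S)=\sum_e\vartheta_ew_e(S)$. For finite nonempty $S$, let $\Phi(S)=\operatorname{vol}(\partial S)/\operatorname{vol}(S)$.

**Periodic hypergraph.** Let $n\ge2$ and $V=\mathbb Z^n\times\{1,\dots,b\}$. The node $(z,i)$ has *position* $z$, and the nodes with position $z$ form a *cell*. The hyperedges are the translates $z+e_j$, for $z\in\mathbb Z^n$, of finitely many finite *generators* $e_1,\dots,e_q$. Translates inherit the weight $\vartheta_j$ and cut-cost $w_j$. We scale the weights so that every cell has volume 1. When $b=1$ we identify $V$ with $\mathbb Z^n$.

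**Diffusion.** Given a source $\Delta$ and $\sigma\ge0$, the dual HFD problem of [1] is
$$\max_{x\ge0}\ (\Delta-d)^Tx-\frac12\sum_e\vartheta_ef_e(x)^2-\frac\sigma2\sum_vd_vx_v^2.\tag{1}$$
We maximize over finitely supported $x$. Optimality means that there are routings $r_e=f_e(x)\rho_e$, with $\rho_e\in B_e$ and $\rho_e^Tx=f_e(x)$, such that
$$m_v:=\Delta_v-\sum_e\vartheta_er_{e,v}\le d_v(1+\sigma x_v),\quad\text{with equality if }x_v>0.\tag{2}$$
The *sweep sets* are $S_t=\{v:x_v>t\}$ for $t\ge0$.

**Convex bodies.** Let $Z$ be a convex body with support function $h_Z$ and Lebesgue measure $|Z|$. Let $\operatorname{Per}_Z(A)$ be the integral over $\partial A$ of $h_Z$ at the outer unit normal. Wulff's inequality states that
$$\operatorname{Per}_Z(A)\ge n|Z|^{1/n}|A|^{1-1/n}\tag{3}$$
for bounded sets $A$ of finite perimeter. For a convex body $A$, equality holds exactly when $A$ is a translate of a dilate of $Z$. For $\psi\ge0$ in $W^{1,1}(\mathbb R^n)$, the coarea formula gives $\int h_Z(-\nabla\psi)=\int_0^\infty\operatorname{Per}_Z(\{\psi>t\})\,dt$. See [18, 19].

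## 3 The Shape Defined by a Hypergraph

We work under two assumptions.

**Assumption 1.** The hypergraph is periodic, and $\operatorname{vol}(\partial S)>0$ for every nonempty proper subset $S$ of $V$.

**Assumption 2.** The source places mass $M$ on one node with position $0$, and $0\le\sigma\le\sigma_0M^{-2/n}$ for a fixed $\sigma_0$.

Throughout, $M$ is large. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on the hypergraph and $\sigma_0$.

Consider heights that fall linearly in direction $\xi\in\mathbb R^n$, with the best periodic correction, and set
$$h(\xi)=\min_{\chi\in\mathbb R^b}\Big(\sum_j\vartheta_jf_j\big((\chi_i-\xi\cdot a)_{(a,i)\in e_j}\big)^2\Big)^{1/2}.\tag{4}$$
This function is sublinear, and Appendix A shows that it is positive for $\xi\ne0$. It is therefore the support function of a convex body $W$ with $0$ in its interior. Define
$$g(p)=\min\{s\ge0:p\in sW\},\qquad\omega=|W|,\qquad R=(M/\omega)^{1/n}.$$
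For a node $v$, we write $g(v)$ for the value of $g$ at its position.

When $b=1$, the body has a direct description. A routing $\rho$ displaces mass by the vector $-\sum_a\rho_aa$. We call
$$P_j=\Big\{-\sum_{a\in e_j}\rho_a\,a:\rho\in B_{e_j}\Big\}$$
the *shadow* of the $j$th base polytope. Then $h^2=\sum_j\vartheta_jh_{P_j}^2$. With one generator, $W$ is a dilate of its shadow.

## 4 The Limit Shape

**Theorem 1.** Let $\gamma=1/(14n^2(n+3))$. Under Assumptions 1 and 2, problem (1) has an optimal solution. For large $M$ and every optimal solution $x$, there are a radius $R_0\in[R/C,R]$ and a continuous profile $\Lambda$ with the following properties. The profile decreases strictly from $\infty$ to $0$ on $(0,R_0]$, vanishes afterwards, and satisfies:

(i) For every $s\in(0,R_0]$,
$$\{v:g(v)\le s-7R^{1-\gamma}\}\subseteq S_{\Lambda(s)}\subseteq\{v:g(v)\le s+7R^{1-\gamma}\}.$$

(ii) $|x_v-\Lambda(g(v))|\le CR^{2-3\gamma}$ whenever $g(v)\ge2R^{1-\gamma}$.

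If $\sigma=0$, then $R_0=R$ and $\Lambda(s)=\frac1n\int_s^R(R^nu^{1-n}-u)\,du$ for $s\le R$.

The case $s=R_0$ of (i) describes the support. By (2), the same $x$ is optimal on any finite hypergraph that agrees with the periodic one within distance $CR$ of the seed.

The proof bounds the total amount of flow in two ways. The flow must be large, because the mass has to be carried far in the distance $g$. It must be small, because (3) forces every sweep set to have a large boundary. The two bounds agree to leading order, so both are nearly tight, and this determines the sweep sets. The total flow, unlike the energy, is not dominated by the neighborhood of the seed.

## 5 Local Hypergraph Clustering

Let $b=1$, and let $Z=\sum_j\vartheta_jP_j$ be the weighted Minkowski sum of the shadows. Write $\hat\Phi(M)$ for the least conductance of a nonempty sweep set. Write $\Phi^*(M)$ for the least conductance of any nonempty set of volume at most $M$.

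**Theorem 2.** Under Assumptions 1 and 2, with $b=1$ and $\sigma=0$,
$$\lim_{M\to\infty}\frac{\hat\Phi(M)}{\Phi^*(M)}=\frac{\operatorname{Per}_Z(W)}{n|Z|^{1/n}|W|^{1-1/n}}.\tag{5}$$
The limit equals 1 if and only if all the shadows are nonnegative multiples of one polytope. In particular, it equals 1 when there is a single generator.

Any list of generators can be merged into the single generator $\bigcup_je_j$, with cut-cost proportional to $\sum_j\vartheta_jw_j$. This multiplies all cut-sizes by the same constant. Hence HFD on the merged hypergraph finds asymptotically optimal clusters of the original one, from one seed.

## 6 Examples

**Unit and cardinality cut-costs.** For the unit cut-cost, $f_e(y)=\max_ey-\min_ey$, so the shadow is $\operatorname{conv}(e)-\operatorname{conv}(e)$. For the cardinality cut-cost, $f_e(y)$ is proportional to $\sum_a|y_a-\operatorname{median}(y)|$. If $e=-e$, its shadow is a dilate of the zonotope $\sum_{a\in e}[-a,a]$. For the $3\times3$ patch these are a square and an octagon.

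**All rational polytopes occur.** Let $P$ be a rational polytope with $0$ in its interior. Dilate it so that it has integer vertices and contains the lattice neighbors of $0$, and put $e=P\cap\mathbb Z^n$. Let $w_e(S)=1$ if $0\in S\ne e$, and $w_e(S)=0$ otherwise. Then $f_e(y)=y_0-\min_ey$, and the shadow is $P$. If $P=-P$, the unit cut-cost already gives $2P$.

**Graphs.** For an undirected periodic graph, $h^2$ is a quadratic form, so $W$ is an ellipsoid. On the square grid the ratio (5) is $2/\sqrt\pi$. Now group one horizontal edge and one disjoint vertical edge into a food-web hyperedge. The cut function is the same up to scale, but the limit is a square and the ratio is 1.

**Clique expansion.** Give the unit cut-cost to $e=\{(i,0):|i|\le k\}\cup\{(0,1)\}$. HFD has ratio 1. For the clique expansion, $h(\xi)^2$ is proportional to the variance of $\xi\cdot a$ over $a\in e$. Its limit shape is thus an ellipse $W'$ whose axes have ratio of order $k:k^{-1/2}$.

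By (B.2), the sweep sets of the clique expansion lose at least the factor (5), with $W'$ in place of $W$. That factor is invariant under a common invertible linear map. After dividing the first coordinate by $k$, the body $Z$ is a dilate of a fixed hexagon and $W'$ has aspect ratio $\Theta(\sqrt k)$. The loss is therefore $\Omega(k^{1/4})$.

# Appendices

- Appendix A proves the technical lemmas and Theorem 1.
- Appendix B proves Theorem 2.

## A The limit shape

**Notation.** Let $Q$ be the union of the generators, the cell at $0$ and its $2n$ neighboring cells. For $y\in\mathbb R^V$, let $y^+(z)$ and $y^-(z)$ be the maximum and minimum of $y$ on the *patch* $z+Q$. Define
$$\operatorname{osc}_y=y^+-y^-,\qquad|\nabla y|(z)=\Big(\sum_j\vartheta_jf_{z+e_j}(y)^2\Big)^{1/2},\qquad\mu_y(t)=\#\{z:y^+(z)>t\}.$$
As a function of the values on the patch, $|\nabla y|(z)$ is sublinear and invariant under adding constants. It is at most $C\operatorname{osc}_y(z)$. Put
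$$I(k)=n\omega^{1/n}k^{1-1/n},\qquad I_\varepsilon(k)=\min\{I(k),\varepsilon^2k\}.$$
Fix a smooth probability density supported in the unit ball, and let $\zeta_\varepsilon$ be its rescaling to radius $1/\varepsilon$. The box $\square(z,\ell)$ consists of the nodes whose position is within $\ell_\infty$-distance $\ell$ of $z$.

### A.1 Technical lemmas

**Lemma A.1.** For all $y$ and $z$, we have $\operatorname{osc}_y(z)\le C\sum_{|z'-z|\le C}|\nabla y|(z')$. If $y\ge0$ has finite support, then
$$\int_0^\infty\mu_y(t)^{1-1/n}dt\le C\sum_z\operatorname{osc}_y(z),\qquad\|y\|_1\le C|\operatorname{supp}y|^{1/n}\sum_z\operatorname{osc}_y(z).\tag{A.1}$$

*Proof.* Write $u\to v$ if some hyperedge $e\ni u,v$ has $w_e(S)>0$ whenever $u\in S$ and $v\notin S$. In that case $y_u-y_v\le Cf_e(y)$.

The zero-cost subsets of $e$ are closed under union and intersection. The smallest one containing $u$ consists of $u$ and nodes $v$ with $u\to v$. Hence a set closed under $\to$ has cut-size zero. By Assumption 1, every node reaches every other node. Fixing a path for each ordered pair in $Q$ and translating gives the first statement.

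Patches at adjacent positions intersect, so $|y^+(z)-y^+(z')|\le\operatorname{osc}_y(z)+\operatorname{osc}_y(z')$ for such positions. The edge-isoperimetric inequality of $\mathbb Z^n$, applied to the superlevel sets of $y^+$, gives the first bound in (A.1). The second follows from $\mu_y\le C|\operatorname{supp}y|$. ∎

Apply the lemma to $y_{(z,i)}=\chi_i-\xi\cdot z$. It shows that the minimum in (4) is attained and that $h(\xi)\ge|\xi|/C$. It also shows that the least-norm minimizer $\chi(\xi)$, a Borel function of $\xi$, satisfies $|\chi(\xi)|\le C|\xi|$.

**Lemma A.2.** Problem (1) has an optimal solution. For every optimal $x$ and every $t\ge0$,
$$0\le J(t):=\sum_e\vartheta_ef_e(x)w_e(S_t)\le M-\sum_{v\in S_t}d_v(1+\sigma x_v).\tag{A.2}$$

*Proof.* To obtain (A.2), sum (2) over $S_t$ and use $\rho_e(S_t)=w_e(S_t)$.

For existence, restrict (1) to vectors supported in a finite box. The maximum is attained, since Lemma A.1 makes the negative objective coercive. Inequality (A.2) still holds, so the support has volume at most $M$. The support is connected to the seed through hyperedges, since setting any other component to zero improves the objective. It therefore lies within distance $CM$ of the seed, and all sufficiently large boxes give the same optimum. ∎

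The next lemma is a discrete form of (3) with the sharp constant.

**Lemma A.3.** For $0<\varepsilon\le1$ and finitely supported $y\ge0$,
$$\int_0^\infty I_\varepsilon(\mu_y(t))\,dt\le(1+C\varepsilon)\sum_z|\nabla y|(z).$$

*Proof.* Write $Y=\sum_z|\nabla y|(z)$. Extend functions on $\mathbb Z^n$ to step functions on $\mathbb R^n$. Let $y_i=y_{(\cdot,i)}$ and $\tilde y_i=y_i*\zeta_\varepsilon$. By Lemma A.1, both $\|y_i-y^+\|_1$ and the total variation of $y_i$ are at most $CY$. Consequently
$$\|\nabla^2\tilde y_i\|_1+\|\nabla(\tilde y_i-\tilde y_1)\|_1\le C\varepsilon Y,\qquad\|\tilde y_1-y^+\|_1\le CY/\varepsilon.$$
For $(a,i)\in Q$, it follows that $\tilde y_i(p+a)=\tilde y_i(p)+a\cdot\nabla\tilde y_1(p)$, up to an error of $L^1(dp)$-norm at most $C\varepsilon Y$.

Use $\chi_i=\tilde y_i(p)$ in (4) and apply Jensen's inequality to the convolution. This gives $\int h(-\nabla\tilde y_1)\le(1+C\varepsilon)Y$. By the coarea formula and (3),
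$$\int_0^\infty I(|\{\tilde y_1>t\}|)\,dt\le(1+C\varepsilon)Y.$$
Finally, $I_\varepsilon\le I$ and $I_\varepsilon$ is $\varepsilon^2$-Lipschitz. Replacing $\tilde y_1$ by $y^+$ therefore costs at most $\varepsilon^2\cdot CY/\varepsilon$. ∎

In the next two lemmas, $x$ is optimal and $\square=\square(z_0,\ell)$ is a box that avoids the seed. We assume that $x\le K$ on $\square$ and that $0\le t\le K$.

**Lemma A.4.** Let $y=\max(x-t,0)$ or $y=\min(x-t,0)$, and let $k=|\square\cap\operatorname{supp}y|$. Let $\beta:\mathbb Z^n\to[0,1]$ be $L$-Lipschitz. Suppose that every patch meeting the support of $\beta$ lies in $\square$. Then
$$\sum_z|\nabla(\beta y)|(z)^2\le CL^2K^2k-4\sum_vm_v\beta_v^2y_v.$$

*Proof.* At most $Ck$ patches meet the support of $\beta y$. Let $z+Q$ be one of them and let $e=z+e_j$. We first show that
$$f_e(x)\max_e|y|\le K\operatorname{osc}_y(z).$$
If $y$ vanishes somewhere on $e$, then $\max_e|y|\le\operatorname{osc}_y(z)$ and $f_e(x)\le K$. Otherwise $y=x-t$ on $e$, so $f_e(x)\le\operatorname{osc}_y(z)$ and $|y|\le K$.

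Since $y$ is a truncation of $x$, we have $r_e^Ty=f_e(x)f_e(y)\ge f_e(y)^2$. Hence
$$r_e^T(\beta^2y)\ge\beta(z)^2f_e(y)^2-CL(\beta(z)+L)K\operatorname{osc}_y(z).$$
We also have
$$\beta(z)\operatorname{osc}_y(z)\le\operatorname{osc}_{\beta y}(z)+CLK,\qquad|\nabla(\beta y)|(z)\le\beta(z)|\nabla y|(z)+CLK.$$
Let $X$ be the left side of the lemma. Lemma A.1 and Cauchy–Schwarz give $\sum_z\operatorname{osc}_{\beta y}(z)\le C\sqrt{kX}$. Summing over the relevant patches,
$$X\le2\sum_e\vartheta_er_e^T(\beta^2y)+CLK\sqrt{kX}+CL^2K^2k.$$
The sum over $e$ equals $-\sum_vm_v\beta_v^2y_v$. The middle term is at most $X/2+CL^2K^2k$, and the lemma follows. ∎

**Lemma A.5.** Let $v$ have position $z_0$.

(a) If at most $\theta\ell^n$ nodes of $\square$ have $x>t$, then $x_v\le t+CK\theta^{1/n}$.

(b) If at most $\theta\ell^n$ nodes of $\square$ have $x<t$, and $\ell^2(1+\sigma K)\le K$, then $x_v\ge t-CK\theta^{1/n}$.

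*Proof.* Use the upper sign for (a) and the lower sign for (b). Fix a constant $C_1$ much larger than the diameter of $Q$. We may assume $0<\theta<C_1^{-n}$, since the other cases are immediate. For a large constant $C_2$, put
$$\tau=C_2K\theta^{1/n},\qquad t_i=t\pm(1-2^{-i})\tau,\qquad\ell_i=(1+2^{-i})\ell/2.$$
We may also assume $t\pm\tau\in[0,K]$. Let $\theta_i\ell^n$ be the number of nodes of $\square(z_0,\ell_i)$ with $\pm(x-t_i)>0$.

While $2^{-i}\ell\ge C_1$, apply Lemma A.4 at level $t_i$ in $\square(z_0,\ell_i)$. Choose $\beta=1$ on $\square(z_0,\ell_{i+1})$, with $L\le C2^i/\ell$. By (2), the term containing $m$ is nonpositive in case (a). In case (b) it is at most $C(1+\sigma K)K\theta_i\ell^n$. In both cases the left side of Lemma A.4 is at most $C4^iK^2\theta_i\ell^{n-2}$.

Lemma A.1 and Cauchy–Schwarz now give
$$2^{-i-1}\tau\,\theta_{i+1}^{1-1/n}\le C2^iK\theta_i.$$
For large $C_2$, induction yields $\theta_i\le4^{-ni}\theta$. At the first $i$ with $2^{-i}\ell<C_1$, the integer $\theta_i\ell^n$ is less than 1. It is therefore zero. ∎

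### A.2 Proof of Theorem 1

Fix an optimal $x$ and set
$$\varepsilon=R^{-1/3},\qquad\delta=\varepsilon\log R,\qquad\eta=R^{-1/(7n)},\qquad\lambda=R^{-\gamma}.$$
Write $\phi=|\nabla x|$ and $\mu=\mu_x$. The *total flow* is $Y=\sum_z\phi(z)$. Since $\mu(t)\le C\operatorname{vol}(S_t)$, inequality (A.2) gives
$$(1+\sigma t)\mu(t)\le CM,\qquad\sigma\int_0^\infty\mu(t)\,dt\le CM.\tag{A.3}$$

Enumerate the positions $z_1,z_2,\dots$ so that $U_k=x^+(z_k)$ is nonincreasing. For real $k\ge0$ define
$$F(k)=M-\int_0^k(1+\sigma U_{\lceil u\rceil})\,du,\qquad s_k=(k/\omega)^{1/n}.$$
The function $F$ has slope at most $-1$. Let $k_0\le M$ be its zero, and let $R_0=s_{k_0}$. With $F_+=\max(F,0)$, put
$$T(s)=\int_0^sF_+(\omega u^n)\,du,\qquad T_0=T(R_0)\le MR,\qquad\Lambda(s)=\int_s^\infty\frac{F_+(\omega u^n)}{I(\omega u^n)}\,du.$$
For $\sigma=0$ this is the profile in the theorem. In general $\Lambda$ is convex, $\Lambda(0+)=\infty$, and $R_0-s\le-\Lambda'(s)\le R^ns^{1-n}$ on $(0,R_0]$. In particular,
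$$\Lambda(s)-\Lambda(s')\ge(s'-s)^2/2\qquad(0<s\le s'\le R_0).\tag{A.4}$$

A radial solution would have flow $F(k)/I(k)$ at rank $k$. We compare $\phi$ with a regularized version of this value,
$$c(z_k)=c_k=\frac{F_+(k)}{I(k)}+\frac{M}{\varepsilon^2k},\qquad1\le k\le\max\{\mu(0),\lceil M\rceil\}.$$
At later ranks $\phi$ vanishes; there we put $c=0$ and $\phi^2/c=0$. The sequence $c_k$ is nonincreasing. Comparing sums with integrals and using $\varepsilon^{-2}=\varepsilon R$ gives, for every $k$,
$$\sum_{i\le k}c_i=T(s_k)+O(\delta MR).\tag{A.5}$$

The first claim leads to the upper bound on $Y$.

**Claim A.1.** Let $0\le t_1\le t_2\le\infty$. If $t_1\le x^-(z)$ and $x^+(z)\le t_2$ for all $z$ in a set $A$, then
$$\sum_{z\in A}\frac{\phi(z)^2}{c(z)}\le\int_{t_1}^{t_2}I_\varepsilon(\mu(t))\,dt+C\varepsilon^2Y.$$

*Proof.* We have
$$\phi(z)^2=\int_0^\infty\sum_j\vartheta_jf_{z+e_j}(x)w_{z+e_j}(S_t)\,dt.$$
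The integrand vanishes unless $x^-(z)\le t<x^+(z)$, and then $c(z)\ge c_{\mu(t)}$. The left side of the claim is thus at most $\int J(t)/c_{\mu(t)}\,dt$, taken over those $t\in[t_1,t_2]$ with $\mu(t)>0$.

Let $\nu(t)$ count the positions with $x^-(z)\le t<x^+(z)$. By Lemma A.1, $\int\nu=\sum_z\operatorname{osc}_x(z)\le CY$. By (A.2),
$$J(t)\le M-\sum_{z:\,x^-(z)>t}(1+\sigma x^-(z))\le F(\mu(t))+(1+\sigma t)\nu(t)+C\sigma Y.$$
Now $F_+(k)/c_k\le I_\varepsilon(k)$ and $1/c_k\le\varepsilon^2k/M$. By (A.3), the last two terms contribute at most $C\varepsilon^2Y$ to the integral. ∎

The second claim is the transport lower bound.

**Claim A.2.** For $0\le s\le R_0$, we have $\sum_{g(z)\le s}\phi(z)\ge T(s)-C\varepsilon MR$.

*Proof.* Let $\psi=(s-g)_+$, so that $h(-\nabla\psi)\le1$ almost everywhere. Let $\chi(p)$ be the least-norm minimizer in (4) for $\xi=-\nabla\psi(p)$. Define $y_{(z,i)}=((\psi+\chi_i)*\zeta_\varepsilon)(z)$. Since $\nabla\psi$ and $\chi$ are bounded, for $(a,i)\in Q$ we have
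$$y_{(z+a,i)}=(\psi*\zeta_\varepsilon)(z)+\big((\chi_i+a\cdot\nabla\psi)*\zeta_\varepsilon\big)(z)+O(\varepsilon).$$
Jensen's inequality gives $|\nabla y|\le1+C\varepsilon$. Replace $y$ by its positive part, which increases no $f_e$. Then $|y-\psi|\le C/\varepsilon$, and both $y$ and $|\nabla y|$ vanish where $g>s+C/\varepsilon$.

By Cauchy–Schwarz at each position, followed by (2) and (A.3),
$$(1+C\varepsilon)\sum_{g(z)\le s+C/\varepsilon}\phi(z)\ge\sum_e\vartheta_er_e^Ty\ge Ms-\sum_z(1+\sigma x^+(z))\psi(z)-CM/\varepsilon.$$
At most $\omega(u+C)^n$ positions have $g<u$. The last sum is therefore at most $\int_0^s\big(M-F(\omega(u+C)^n)\big)du$. Since $|F|\le CM$ in this range, the right side is at least $T(s)-CM/\varepsilon$.

Apply this with $s-C/\varepsilon$ in place of $s$, and use that $T$ is $M$-Lipschitz. If $s<C/\varepsilon$, the claim is trivial. ∎

Let $G=\int_0^\infty I_\varepsilon(\mu(t))\,dt$. Claim A.1 and Lemma A.3 give
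$$2Y-\sum c\le\sum\phi^2/c\le G+C\varepsilon^2Y\le(1+C\varepsilon)Y.$$
Together with (A.5), this gives $Y\le T_0+C\delta MR$. Claim A.2 gives the matching lower bound. Hence
$$Y,\quad G,\quad\sum c,\quad\sum\phi^2/c\quad\text{all equal }T_0+O(\delta MR).\tag{A.6}$$
It follows that $\sum(\phi-c)^2/c\le C\delta MR$. By Cauchy–Schwarz,
$$\sum_z|\phi(z)-c(z)|\le C\delta^{1/2}MR.\tag{A.7}$$
Since $Y\le CMR$, inequality (A.1) also gives $\|x\|_1\le CR^{n+2}$ and
$$M=k_0+\sigma\int_0^\infty\min\{\mu(t),k_0\}\,dt\le k_0+C\sigma k_0^{1/n}MR\le CMR_0/R.$$
Thus $R_0\ge R/C$.

**Claim A.3.** Let $s\ge\lambda R$ and $E=C\eta\lambda^{-n}R^2$. Outside a set of at most $C\eta M$ positions,
$$g(z)\ge s\ \Rightarrow\ x^+(z)\le\Lambda(s)+E,\qquad g(z)\le s\ \Rightarrow\ x^-(z)\ge\Lambda(s)-E.$$

*Proof.* It suffices to treat $s\le R_0$. Let $1\le k\le k_0$ be an integer.

*Location of the top $k$ positions.* Let $A$ consist of $k$ positions with the smallest values of $g$. It contains all positions with $g\le s_k-C$. By Claim A.2, (A.5) and (A.7),
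$$\sum_{i\le k}c_i-\sum_{z\in A}c(z)\le C\delta^{1/2}MR.$$
For $i<k$ we have $c_i-c_{i+1}\ge1/I(M)$. If $j$ of the positions $z_1,\dots,z_k$ lie outside $A$, the left side is therefore at least $j(j-1)/(2I(M))$. Hence $j\le C\delta^{1/4}M\le C\eta M$.

*Height at rank $k$.* Call $z$ *bad* if $\operatorname{osc}_x(z)>R^{3/2}$. There are at most $CMR^{-1/2}$ bad positions. By (A.5), their values of $c$ sum to at most $C\eta MR$.

Put $G_k=\int_0^{U_k}I_\varepsilon(\mu(t))\,dt$. Apply Claim A.1 twice. First use the positions of rank greater than $k$, with the interval $[0,U_k]$. Then use the positions of rank at most $k$ that are not bad, with the interval $[(U_k-R^{3/2})_+,\infty)$. Since $\phi^2/c\ge c-2|\phi-c|$, we obtain from (A.5) and (A.7)
$$G_k\ge T_0-T(s_k)-C\eta MR,\qquad G-G_k+R^{3/2}I(CM)\ge T(s_k)-C\eta MR.$$
By (A.6), this means $G_k=T_0-T(s_k)+O(\eta MR)$.

Now take $k=\lfloor\omega s^n\rfloor$ and $k'=\lfloor k_0\rfloor$. For $i\ge k$ we have $I_\varepsilon(i)=I(i)$, so $G_i-G_{i+1}=I(i)(U_i-U_{i+1})$. Also $0\le U_{k'}\le G_{k'}/I(k')$. Since $1/I$ is decreasing, summation by parts gives
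$$U_k=\sum_{i=k}^{k'-1}\frac{T(s_{i+1})-T(s_i)}{I(i)}+O\Big(\frac{\eta MR}{I(k)}\Big)=\Lambda(s)+O(\eta\lambda^{-n}R^2).$$

Positions of rank greater than $k$ have $x^+\le U_k$. The others have $x^-\ge U_k-R^{3/2}$ unless they are bad. Finally, $A$ differs from each of $\{g\le s\}$ and $\{g<s\}$ in $O(R^{n-1})$ positions. The claim follows. ∎

**Claim A.4.** If $g(v)\ge2\lambda R$, then $|x_v-\Lambda(g(v))|\le C\lambda^3R^2$.

*Proof.* We first need a crude bound. Choose $u=(z,i)$ maximizing $x_u\|z\|_\infty^n$; we may assume that the maximum is positive. On $\square(z,\ell)$ with $\ell=\|z\|_\infty/2$, we have $x\le2^nx_u$. Apply Lemma A.5(a) with $t=x_u/2$ and $\theta=2\|x\|_1/(x_u\ell^n)$. It gives $\theta\ge1/C$. Hence every node satisfies $x_vg(v)^n\le C\|x\|_1\le CR^{n+2}$.

Now let $g(v)\ge2\lambda R$, and take the box around $v$ of radius $\ell=\lambda^{n+3}R=\eta^{1/(2n)}R$. On this box $x\le K:=C\lambda^{-n}R^2$, and $\ell^2(1+\sigma K)\le K$. Claim A.3 at $s=g(v)\mp C\ell$ supplies the hypotheses of Lemma A.5(a) and (b), with
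$$\theta^{1/n}\le C\eta^{1/n}R/\ell=C\lambda^{n+3}.$$
If the level for (b) is negative, the lower bound is trivial. Each of the errors $E$, $CK\theta^{1/n}$ and $|\Lambda(s)-\Lambda(g(v))|$ is $O(\lambda^3R^2)$. ∎

This proves (ii). For (i), it remains to treat the nodes near the seed and those beyond radius $R_0$.

**Claim A.5.** If $g(v)<2\lambda R$, then $x_v\ge\Lambda(6\lambda R)$.

*Proof.* Let $t=\Lambda(5\lambda R)$, so $t\ge R^2/C$. By Claim A.4 and (A.4), we have $x>t$ on the shell $2\lambda R\le g\le4\lambda R$.

For $t'\le t$, let $y=\min(x-t',0)$ on $\{g\le3\lambda R\}$ and $y=0$ elsewhere. Put $k=|\operatorname{supp}y|$. On every hyperedge meeting its support, $y$ is a truncation of $x$. So (2) gives
$$\sum_z|\nabla y|(z)^2\le\sum_e\vartheta_er_e^Ty\le C(1+\sigma t)\|y\|_1.$$
By Lemma A.1 and Cauchy–Schwarz, $\|y\|_1\le C(1+\sigma t)k^{1+2/n}$. Thus lowering $t'$ by $C(1+\sigma t)k^{2/n}$ at least halves $k$.

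Start from $t'=t$ and repeat until $k=0$. The total decrease is at most $C(1+\sigma t)(\lambda R)^2\le C\lambda^2t$. Hence $x_v\ge(1-C\lambda^2)t$. On the other hand, convexity and $\Lambda(R_0)=0$ give $\Lambda(6\lambda R)\le(1-\lambda)t$. ∎

**Claim A.6.** If $g(v)\ge R_0+\lambda R$, then $x_v=0$.

*Proof.* Let $z$ be the position of $v$. For $\ell=\lambda R/C$, Claim A.4 gives $x\le K:=\kappa\ell^2$ on $\square(z,\ell)$, where $\kappa=O(\lambda)$. We show that this bound passes from $\ell$ to $\ell/4$ with the same $\kappa$, as long as $\ell$ exceeds a large constant.

We have $m_u\ge d_u$ on the support of $x$. Lemma A.4 with $t=0$ therefore gives $\sum_{u\in\square(z,\ell/2)}x_u\le C\kappa K\ell^n$. So at most $C\kappa\ell^n$ nodes of this box have $x>K/32$. Apply Lemma A.5(a) with radius $\ell/4$ at each position of $\square(z,\ell/4)$. It gives
$$x\le K/32+CK\kappa^{1/n}\le K/16$$
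on that box, as required.

Iterating, we get $x=O(\lambda)$ on all hyperedges containing $v$. Then $m_v=O(\lambda)<d_v$, and (2) forces $x_v=0$. ∎

We now prove (i). Suppose $g(v)>s+7\lambda R$. Either $x_v=0$ by Claim A.6, or $s+\lambda R<R_0$. In the second case, Claim A.4 and (A.4) give
$$x_v\le\Lambda(s+\lambda R)+C\lambda^3R^2<\Lambda(s).$$
Suppose instead that $g(v)\le s-7\lambda R$. If $g(v)\ge2\lambda R$, the same two facts give $x_v>\Lambda(s)$. Otherwise Claim A.5 gives $x_v\ge\Lambda(6\lambda R)>\Lambda(s)$. This completes the proof of Theorem 1. ∎

## B Conductance of the sweep sets

Here $b=1$ and $\sigma=0$. We write $h_j=h_{P_j}$, so $h_Z=\sum_j\vartheta_jh_j$. This function is positive away from $0$ because $h$ is, so $Z$ is a convex body.

### B.1 Technical lemma

**Lemma B.1.** Let $y^R\in\mathbb R^{\mathbb Z^n}$. Suppose that $p\mapsto y^R_{\lfloor Rp\rfloor}$ converges in $L^1_{\rm loc}(\mathbb R^n\setminus\{0\})$ to a function $y$ of bounded variation. Let $\pi_j^R$ be the measure with mass $R^{1-n}f_{z+e_j}(y^R)$ at $z/R$. Then every weak limit $\pi_j$ of these measures satisfies $\pi_j\ge h_j(-Dy)$ on $\mathbb R^n\setminus\{0\}$.

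*Proof.* Let $\rho$ be a vertex of $B_{e_j}$, and put $p_\rho=-\sum_a\rho_aa$. Let $\beta\ge0$ be smooth and compactly supported away from $0$. Since $\sum_a\rho_a=0$,
$$\int\beta\,d\pi_j^R\ge R^{1-n}\sum_zy^R_z\sum_a\rho_a\,\beta\Big(\frac{z-a}R\Big)\longrightarrow\int y\,p_\rho\cdot\nabla\beta.$$
Thus $\pi_j\ge p_\rho\cdot(-Dy)$. The supremum of these finitely many measures is $h_j(-Dy)$. ∎

Let $W'$ be any convex body with $0$ in its interior, and let $R=(M/|W'|)^{1/n}$. Suppose that nonempty sets $S^M$ satisfy the inclusions of Theorem 1(i) for $W'$, with radii $s\le R$. If $s/R\to\bar s>0$, then Lemma B.1 applied to their indicators gives
$$\liminf R^{1-n}\operatorname{vol}(\partial S^M)\ge\operatorname{Per}_Z(\bar sW').\tag{B.1}$$
If $s/R\to0$, then $R\,\Phi(S^M)\to\infty$, because Lemma A.1 gives $\Phi(S)\ge|S|^{-1/n}/C$. Passing to subsequences, we obtain in all cases
$$\liminf M^{1/n}\Phi(S^M)\ge\operatorname{Per}_Z(W')/|W'|^{1-1/n}.\tag{B.2}$$

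### B.2 Proof of Theorem 2

**Claim B.1.** $M^{1/n}\hat\Phi(M)\to\operatorname{Per}_Z(W)/|W|^{1-1/n}$.

*Proof.* The lower bound is (B.2). For the upper bound, apply Lemma B.1 to $y^R=x/R^2$. By Theorem 1, the limit is $y(p)=R^{-2}\Lambda(Rg(p))$, which does not depend on $R$. The measures $\pi_j^R$ have bounded mass and are supported in a fixed ball.

Measure the total variation of the vector $(\pi_j^R)_j$ in the norm $(\sum_j\vartheta_ja_j^2)^{1/2}$. It equals $Y/R^{n+1}$, which tends to $\int h(-\nabla y)$ by (A.6). Every weak limit has total variation at most this value. It also dominates $(h_j(-\nabla y)\,dp)_j$ coordinatewise, and that vector measure has exactly this total variation. The norm is strictly increasing in each nonnegative coordinate, so the two vector measures coincide.

Summing their masses with weights $\vartheta_j$ and using the coarea formula, we get
$$\int_0^\infty R^{1-n}\operatorname{vol}(\partial S_{\tau R^2})\,d\tau\longrightarrow\int_0^\infty\operatorname{Per}_Z(\{y>\tau\})\,d\tau.$$
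Fix $\tau_0>0$. Apply (B.1) and Fatou's lemma on $(\tau_0,\infty)$, and subtract. This gives
$$\limsup\int_0^{\tau_0}R^{1-n}\operatorname{vol}(\partial S_{\tau R^2})\,d\tau\le\tau_0\operatorname{Per}_Z(W).$$
So some sweep set has cut-size at most $(\operatorname{Per}_Z(W)+o(1))R^{n-1}$ and volume at least $(|\{y>\tau_0\}|-o(1))R^n$. Letting $\tau_0\to0$ proves the claim. ∎

**Claim B.2.** $M^{1/n}\Phi^*(M)\to n|Z|^{1/n}$.

*Proof.* Merge the generators as in Section 5. This scales all cut-sizes and $Z$ by the same factor, so we may assume that there is one generator. Then $Z=\sqrt{\vartheta_1}\,W$ and
$$\operatorname{vol}(\partial S)=\sqrt{\vartheta_1}\sum_z|\nabla\mathbf 1_S|(z).$$
Sweep sets have volume at most $M$, so Claim B.1 gives the upper bound.

For the lower bound, apply Lemma A.3 to $\mathbf 1_S$ with $\varepsilon^2=I(|S|)/|S|$. For large $|S|$ it gives
$$\Phi(S)\ge\big(1-C|S|^{-1/(2n)}\big)\,n|Z|^{1/n}|S|^{-1/n}.$$
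Sets with $|S|\le\sqrt M$ are covered by $\Phi(S)\ge|S|^{-1/n}/C$. ∎

The two claims prove (5). If the shadows are multiples of one polytope, then $W$ is a dilate of $Z$ and the limit is 1.

Conversely, suppose that the limit is 1. By the equality case of (3), $W$ is a polytope. Divide $\mathbb R^n$ into finitely many full-dimensional cones on which $h$ and all the $h_j$ are linear. On each cone, $\sum_j\vartheta_jh_j^2=h^2$ is an identity of quadratic forms. It forces each linear form $h_j$ to vanish on the kernel of the linear form $h$, and hence to be a multiple of it. The continuous function $h_j/h$ therefore takes finitely many values on the connected set $\mathbb R^n\setminus\{0\}$. It is constant, so every $P_j$ is a nonnegative multiple of $W$. ∎
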